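# The Minimax Error Exponent and Sharp Recovery Threshold for Network Inference from Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Infection times of cascades are widely used to learn the network on which the cascades spread. Published guarantees bound the number of traces needed for exact recovery only up to logarithmic factors, and they do not determine how many errors are unavoidable with fewer traces. We resolve both questions in the standard model with exponential delays. For graphs with $n$ vertices and maximum degree $\Delta\to\infty$, the minimax expected number of misclassified pairs given $m$ traces is $n\Delta\exp\{-(1+o(1))\,m\log\Delta/(4n\Delta)\}$ whenever the exponent diverges. Exact recovery has a sharp threshold at $4n\Delta\log(n\Delta)/\log\Delta$ traces, which is asymptotically $8n^2$ when degrees are unrestricted. A polynomial-time estimator attains both limits. It combines a de-correlated score with online learning of the infection rates. The main ingredient of its analysis is a sharp bound on how quickly a cascade can fill a neighborhood.

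## 1 Introduction

Rumors, diseases and new products spread along networks that are seldom recorded. What can be recorded is a *trace*, which lists the time at which each individual was reached. Network inference is the task of learning the edges from a collection of traces (Gomez-Rodriguez et al., 2010).

Abrahao et al. (2013) asked how many traces this task requires when each cascade starts at a uniformly random vertex and crosses edges after exponential delays. For graphs with $n$ vertices and maximum degree $\Delta$, they showed that $O(n\Delta\log n)$ traces suffice and that $\Omega(n\Delta/\log^2\Delta)$ are necessary. With unrestricted degrees, this places the answer between $n^2/\log^2 n$ and $n^2\log n$. Their upper bound is attained by the First-Edge algorithm, which joins the first two vertices of each trace and discards the rest.

Other guarantees require more structure. When every cascade reaches all vertices, $\mathrm{poly}(\Delta)\log n$ traces suffice (Abrahao et al., 2013). Related cascade models have been treated under correlation decay (Netrapalli and Sanghavi, 2012), incoherence (Daneshmand et al., 2014) and restricted eigenvalue conditions (Pouget-Abadie and Horel, 2015). Recent work extracts hubs or dense subgraphs from very few traces (Mossel and Sridhar, 2024; Brandenberger et al., 2025; Dreveton et al., 2026). For community detection, both the exact recovery threshold (Abbe et al., 2016) and the minimax error exponent (Zhang and Zhou, 2016) are known. To our knowledge, neither has been determined for the problem of Abrahao et al.

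We determine both when $\Delta\to\infty$, with no restriction on $n>\Delta$. They are governed by
$$
\Lambda=\frac{m\log\Delta}{4n\Delta},
$$
where $m$ is the number of traces. The minimax number of errors is $n\Delta e^{-(1+o(1))\Lambda}$, and exact recovery becomes possible at $\Lambda=\log(n\Delta)$. In particular, almost all edges of a regular graph can be learned from far fewer traces than there are edges. First-Edge, by comparison, finds at most one edge per trace.

The proof faces three difficulties. First, the information about an edge is spread over the whole period in which its neighborhood fills up. We bound the length of this period, with the right constant, by polynomial interpolation on the spectrum of the graph. Second, an efficient test must follow a pair for long enough that indirect paths can imitate an edge. We remove this bias with a pilot estimate whose probability of failure is negligible even on the exponential scale. Third, the converse for exact recovery must handle many dependent edge tests at once. We do this by hiding pairs of intermediate strength among the edges.

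Several ingredients come from earlier work. Our statistic is a de-correlated score (Ning and Liu, 2017), scaled by an estimated conditional variance as in the point process test of Wang et al. (2025). Products of residuals are used by Shah and Peters (2020) and Christgau et al. (2023), and short-lag coincidences by Mossel and Sridhar (2026). The nuisance parameters are learned by multiplicative updates, as in Klivans and Meka (2017). Refining a pilot estimate (Gao et al., 2017) and changing to an intermediate measure (Yun and Proutière, 2016) are familiar from community detection.

## 2 The Cascade Model

Let $G$ be a simple undirected graph on $\{1,\dots,n\}$ with adjacency matrix $A$. A source is drawn uniformly, and each edge receives an independent $\mathrm{Exp}(1)$ length. The infection time $t_z$ is the distance from the source to $z$, and the trace is the vector $(t_z)$. This is the model of Abrahao et al. (2013) with transmission probability one, the case in which their lower bound is proved. Equivalently, a susceptible vertex $z$ is infected at rate
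$$
\lambda_z(t)=\sum_y A_{yz}\mathbf 1\{t_y<t\}.
$$
Each trace infects, and therefore reveals, the connected component of its source.

We observe $m$ independent traces. Let $\mathcal G(n,\Delta)$ be the class of graphs with maximum degree at most $\Delta<n$. The minimax risk is
$$
\mathrm{Risk}(n,\Delta,m)=\inf_{\widehat G}\ \sup_{G\in\mathcal G(n,\Delta)}\mathbb E_G\big|E(\widehat G)\,\triangle\,E(G)\big| .
$$
All logarithms are natural.

## 3 Testing

We first test a single pair $\{u,v\}$ in a connected graph with $p\ge3$ vertices and degrees at most an integer $d$. Let $\theta=A_{uv}$, let $V'$ contain the other $p-2$ vertices, and let $(a,b)$ range over the two orderings of the pair. Define
$$
x(t)=(\mathbf 1\{t_z<t\})_{z\in V'},\qquad w_a^*=(A_{za})_{z\in V'},\qquad r_a(t)=w_a^{*\top}x(t),\qquad r=r_u+r_v .
$$
Also let $N_a(t)=\mathbf 1\{t_a\le t\}$, $Y_a(t)=\mathbf 1\{t\le t_a\}$ and $\tau=t_u\wedge t_v$. Note that $x(t)=0$ for $t\le0$. The intensity of $N_b$ is $Y_b(t)\,(r_b(t)+\theta\mathbf 1\{t_a<t\})$.

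The test takes a binary pilot matrix $\widehat A$ and tuning parameters $\rho\in(0,d]$, $\gamma>0$ and $\alpha,\eta\in(0,1]$. Put $\kappa=\log d$, $h=\gamma/d$ and
$$
\mathcal C_a=\Big\{w\in[0,1]^{V'}:\sum_{z\in V'}|w_z-\widehat A_{za}|\le\rho\Big\}.
$$
The *projection* of a positive vector $w'$ onto $\mathcal C_a$ is the minimizer of
$$
\mathrm{KL}(w\|w')=\sum_z\{w_z\log(w_z/w'_z)-w_z+w'_z\}.
$$
Initialize $w_a$ as the projection of the constant vector with entries $d/(p+d)$. Then apply Steps 1–3 to each trace in turn.

**Step 1**: Predict the rates. Let $\psi$ equal $j$ on $[j-\frac14,j+\frac14]$ for every integer $j$, and be linear in between. Set
$$
f_a(t)=\psi(w_a^\top x(t)),\qquad f=f_u+f_v,\qquad F(t)=\int_0^tf(s)\,ds,
$$
$$
\omega=\frac{e^{-F}}{\kappa+f},\qquad \nu_b=\kappa+f_b+\alpha f_a,\qquad \omega_b=\frac{e^{-F}}{\nu_b}.
$$
If the source is $u$ or $v$, set $\omega=\omega_u=\omega_v=0$ instead. In either case $\omega\le\omega_b\le\omega/\alpha$.

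**Step 2**: Calculate the score. The recent residual of $a$ is
$$
Z_a(t)=\mathbf 1\{t_a<t\le t_a+h\}-\int_{t-h}^tY_a(s)f_a(s)\,ds .
$$
The score correlates it with the residual of $b$, evaluated at $\theta=1/2$:
$$
W=\sum_{(a,b)}\int_0^\infty Z_a(t)\,\omega_b(t)\Big\{dN_b(t)-Y_b(t)\big(f_b(t)+\tfrac12\mathbf 1\{t_a<t\}\big)dt\Big\}.
$$

**Step 3**: Update the weights. Calculate
$$
g_a=\int_{(0,\tau]}\omega(t)\,x(t)\,\{f_a(t)\,dt-dN_a(t)\},
$$
and replace $w_a$ by the projection of $(w_{az}e^{-\eta g_{az}})_{z\in V'}$.

**Step 4**: After the last trace, declare an edge if the sum of the scores is positive.

We use two settings of the parameters.

- The *coarse test* has $\widehat A=0$, $\rho=d$, $\gamma=\gamma_0:=e^{-70}$ and $\alpha=1$.
- For $0<\varepsilon\le1/100$, the *fine test* has $\rho=\varepsilon^2d/4$, $\gamma=\log(1/\varepsilon)$ and $\alpha=\varepsilon/\gamma$.

The graph estimator returns the empty graph if $\Lambda<1$. Otherwise it treats each observed component separately and reports no other edges. Let $K$ and $d_1$ be large absolute constants. Consider a component with $p$ vertices that received $k$ traces.

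- If $p\le2$, its edges are known.
- If $3\le p<\Delta/K$ or $p>K\Delta$, apply the coarse test to every pair, with $d=\max\{d_1,\min(p,\Delta)\}$.
- Otherwise set $d=\min(p,\Delta)$. Obtain $\widehat A$ by applying the coarse test to the first $\lceil\varepsilon k\rceil$ traces. Then apply the fine test to the remaining traces.

The step sizes $\eta$ are constants, chosen in Appendix A. Each projection has the form $w_z=\min\{1,w'_z\xi^{2\widehat A_{za}-1}\}$ for a scalar $\xi\ge1$, which is found by sorting and solving a quadratic equation. Each integral has $O(p)$ elementary pieces. The estimator therefore takes $O(mn^3\log n)$ elementary real operations.

## 4 Theoretical Guarantees

We begin with the two tests, which are analyzed under the following conditions.

**Assumption 1.** The graph is connected, has $p\ge3$ vertices and has maximum degree at most $d$. The test receives $k$ independent traces with uniform sources.

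**Assumption 2.** The pilot is fixed, and $w_a^*\in\mathcal C_a$ for $a=u,v$.

Assumption 2 holds automatically for the coarse test. Write $I(d)=\log d/(4d^2)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) There is an absolute constant $c_1\in(0,1)$ with the following property. For each integer $J\ge1$ there are $\eta$, $C$ and $d_0$, depending only on $J$, such that for $d\ge d_0$ and any $J$ distinct pairs with a common vertex,*
$$
\mathbb P(\text{the coarse test errs on all }J\text{ pairs})\le(2+p/d)^Ce^{-c_1JkI(d)} .
$$

*(b) For each $K$ and $\varepsilon$ there are $\eta$, $C$ and $d_0$ such that, if $d_0\le d\le p\le Kd$,*
$$
\mathbb P(\text{the fine test errs})\le Ce^{-(1-22\varepsilon)kI(d)} .
$$

The exponent in part (a) is linear in $J$. A small fraction of the traces therefore gives a pilot that is much less likely to fail than the final test. The next theorem is our main result. It needs no condition on the graph other than the degree bound.

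**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $C$ and $\Delta_0$ such that, for all $n>\Delta\ge\Delta_0$ and all $m\ge1$,*
$$
C^{-1}\,n\Delta\,e^{-(1+\varepsilon)\Lambda}\ \le\ \mathrm{Risk}(n,\Delta,m)\ \le\ C\,n\Delta\,e^{-(1-\varepsilon)\Lambda}.
$$
*The estimator of Section 3, run with parameter $\varepsilon/100$, attains the upper bound.*

Thus, when $\Delta\to\infty$, the risk is $o(n\Delta)$ if and only if $m$ grows faster than $n\Delta/\log\Delta$.

The constant can be anticipated from a clique on $d$ vertices. The stage with $j$ infected vertices lasts $1/\{j(d-j)\}$ on average. With probability about $2j(d-j)/d^2$, exactly one of $u,v$ is infected during this stage, and Fisher information about $\theta$ then accrues at rate about $1/j$. The total is about $2\log d/d^2$, and the Chernoff exponent is one eighth of that, namely $I(d)$. The clique receives about $md/n$ traces, which gives $\Lambda$. Theorem 2 shows that no graph is substantially harder, even though all the other edges are also unknown.

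## 5 Exact Recovery

Define
$$
m^*=\frac{4n\Delta\log(n\Delta)}{\log\Delta}.
$$

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, and let $\Delta\to\infty$ with $n>\Delta$ arbitrary.*

*(a) If $m\ge(1+\varepsilon)m^*$, a polynomial-time estimator satisfies $\inf_{G\in\mathcal G(n,\Delta)}\mathbb P_G(\widehat G=G)\to1$.*

*(b) If $m\le(1-\varepsilon)m^*$, every estimator satisfies $\inf_{G\in\mathcal G(n,\Delta)}\mathbb P_G(\widehat G=G)\to0$.*

For the class of all graphs on $n$ vertices, the threshold is $(8+o(1))n^2$. On a $\Delta$-regular graph, First-Edge collects $n\Delta/2$ equally likely coupons, so it needs about $(\log\Delta)/8$ times $m^*$ traces. Part (b) does not follow from Theorem 2, because a large expected number of errors could be caused by a rare event.

## 6 Discussion

We have determined the minimax error exponent of network inference and its threshold for exact recovery. Both are attained in polynomial time. They rely on the interior of the traces, where each doubling of the number of infected neighbors supplies information about a pair.

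The results are asymptotic in $\Delta$. The value of $\Delta_0$ given by the proof is far too large for practical use, and we do not determine the constants for fixed $\Delta$. Nor do we determine the sharp constant when the graph is promised to be both connected and sparse. The interpolation argument in Lemma 4(b) requires a component of size $O(\Delta)$, so that case needs a further idea. Other delay distributions and unreliable transmission would also be of interest.

## References

Abbe, E., Bandeira, A. S. and Hall, G. (2016) Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 62.

Abrahao, B., Chierichetti, F., Kleinberg, R. and Panconesi, A. (2013) Trace complexity of network inference. *KDD*. arXiv:1308.2954.

Brandenberger, A., Mossel, E. and Sridhar, A. (2025) Detecting abrupt changes in point processes: fundamental limits and applications. arXiv:2501.08392.

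Brémaud, P. (1981) *Point Processes and Queues*. Springer.

Christgau, A. M., Petersen, L. and Hansen, N. R. (2023) Nonparametric conditional local independence testing. *Ann. Statist.*, 51.

Daneshmand, H., Gomez-Rodriguez, M., Song, L. and Schölkopf, B. (2014) Estimating diffusion network structures: recovery conditions, sample complexity and soft-thresholding algorithm. *ICML*.

Dreveton, M., Mürmann, P. and Thiran, P. (2026) Estimation and recovery of a planted dense subgraph from a single network cascade. arXiv:2610.08766.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017) Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.*, 18.

Gomez-Rodriguez, M., Leskovec, J. and Krause, A. (2010) Inferring networks of diffusion and influence. *KDD*.

Klivans, A. and Meka, R. (2017) Learning graphical models using multiplicative weights. *FOCS*.

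Mossel, E. and Sridhar, A. (2024) Finding super-spreaders in network cascades. arXiv:2403.03205.

Mossel, E. and Sridhar, A. (2026) Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.

Netrapalli, P. and Sanghavi, S. (2012) Learning the graph of epidemic cascades. *SIGMETRICS*.

Ning, Y. and Liu, H. (2017) A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.*, 45.

Pouget-Abadie, J. and Horel, T. (2015) Inferring graphs from cascades: a sparse recovery framework. *ICML*.

Shah, R. D. and Peters, J. (2020) The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48.

Wang, X., Kolar, M. and Shojaie, A. (2025) Statistical inference for networks of high-dimensional point processes. *J. Amer. Statist. Assoc.*, 120.

Yun, S.-Y. and Proutière, A. (2016) Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*.

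Zhang, A. Y. and Zhou, H. H. (2016) Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 44.

## Appendix A: Proof of Main Results

We first outline the arguments. All lemmas are stated and proved in Appendix B.

**Theorem 1:** The score behaves like a Gaussian log-likelihood ratio, with mean $\pm\mu/2$ and variance at most $\mu$, up to errors controlled by the prediction loss (Lemma 2). The regret of the online learner pays for that loss (Lemma 3). Lemmas 4 and 5 bound $\mu$ from below.

**Theorems 2 and 3:** The upper bounds follow by summing Theorem 1 over components. The lower bounds use nearly complete blocks and a law in which one pair has intermediate strength (Lemma 6).

**Notation.** In the proof of Theorem 1 and in Lemmas 1–5, Assumptions 1 and 2 hold and $d$ is sufficiently large. Expectations refer to one trace and are conditional on the earlier traces, so that $w_a\in\mathcal C_a$ is fixed. Constants $C$ in these lemmas may depend on $\gamma$ and $\alpha$, but not on $\eta$. Terms $o(1)$ vanish as $d\to\infty$ with the constant parameters fixed, uniformly in the graph, the pair and the weights.

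We have $\|w_a-w_a^*\|_1\le2\rho$, $r_a\le d$ and $f_a\le3d$. The function $\psi$ is nondecreasing and 2-Lipschitz, and it commutes with integer shifts. Define
$$
\delta_a=(w_a-w_a^*)^\top x,\qquad \zeta_a=f_a-r_a=\psi(\delta_a),\qquad \zeta=|\zeta_u|+|\zeta_v|,\qquad \ell=\delta_u\zeta_u+\delta_v\zeta_v .
$$
Since $|\psi(y)|\le2|y|$ and $\psi$ vanishes on $[-\frac14,\frac14]$,
$$
\zeta\le4\ell,\qquad \zeta^2\le4\ell. \tag{1}
$$
Let $\mathcal M[\varphi]=\mathbb E\int_0^\tau\omega\varphi\,dt$, and put
$$
B=\mathcal M[r],\qquad L=\mathcal M[\ell],\qquad D=B+L,\qquad \mathcal R=L+\frac B\kappa+\frac1d,
$$
$$
\mu=\sum_{(a,b)}\mathbb E\int_0^\tau\omega_b(t)\int_0^hr_a(t-s)\,ds\,dt,\qquad \beta=\frac{4(e^\gamma-1)\rho}{d}.
$$
Because $r_a$ is nondecreasing, $\mu\le CB/d$.

### Proof of Theorem 1

Lemma 5(a) gives $\mathcal R\le L+o(1)D$. Let $\Gamma$ be the regret increment of Lemma 3. For a constant $C_1$ to be chosen, set
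$$
X=(2\theta-1)W+C_1\Gamma/d .
$$
Lemmas 2 and 3 give $|X|=o(1)$ and
$$
\mathbb EX\ge\Big(\frac12-\beta\Big)\mu+\frac{(C_1-C)L-(4C_1\eta+o(1))D}{d}. \tag{2}
$$
They also give $\mathbb EW^2\le CD/d$ and $\mathbb E(\Gamma/d)^2=o(D/d)$. By Cauchy–Schwarz and Lemma 2(c),
$$
\mathbb EX^2\le\mu+\{CL+o(1)D\}/d. \tag{3}
$$
In (2) and (3), $C$ does not depend on $C_1$.

*Part (b).* Here $\beta\le\varepsilon$. By Lemma 5, there is a constant $C_2$ such that $\mu^*=\mu+C_2L/d$ satisfies
$$
\mu^*\ge\max\{\gamma_0D/(2d),\ 8(1-6\varepsilon)I(d)\}.
$$
Since $|X|=o(1)$, we have $e^{-X/2}\le1-X/2+(1+o(1))X^2/8$. Hence
$$
\mathbb Ee^{-X/2}\le1-\Big(\frac18-\frac\varepsilon2\Big)\mu-\Big(\frac{C_1}2-C\Big)\frac Ld+(2C_1\eta+o(1))\frac Dd .
$$
Choose $C_1=2(C+C_2)$ and then $\eta\le\varepsilon\gamma_0/(8C_1)$. For large $d$ the last term is at most $\varepsilon\mu^*$, so
$$
\mathbb Ee^{-X/2}\le1-(\tfrac18-2\varepsilon)\mu^*\le e^{-(1-22\varepsilon)I(d)} .
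$$
This bound holds conditionally for each trace, so it multiplies over the $k$ traces. If the test errs, then $\sum_i(2\theta-1)W_i\le0$. The pathwise bound of Lemma 3 then gives $\sum_iX_i\le(6C_1/\eta)\log(2+p/d)$. Markov's inequality for $\exp(-\frac12\sum_iX_i)$ proves (b).

*Part (a).* Here $\beta\le1/4$. Index the pairs by $j$, and let $X=\sum_jX^{(j)}$ be the sum of their variables for one trace. Using Lemma 2(d) in the derivation of (3),
$$
\mathbb EX^2\le\sum_j\big[2\mu_j+\{CJL_j+o(1)D_j\}/d\big].
$$
For large $d$ we have $e^{-X/8}\le1-X/8+X^2/100$. Note that $\frac1{32}-\frac1{50}>\frac1{100}$. Choose $C_1$ large and then $\eta$ small, both depending only on $J$. By (2) and Lemma 5(a),
$$
\mathbb Ee^{-X/8}\le1-\frac1{100}\sum_j\Big(\mu_j+\frac{L_j}d\Big)\le\exp\Big\{-\frac{\gamma_0^2}{25}JI(d)\Big\}.
$$
If all $J$ tests err, the sum of $X$ over the traces is at most $(6JC_1/\eta)\log(2+p/d)$. Markov's inequality proves (a) with $c_1=\gamma_0^2/25$. $\square$

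### Proof of Theorem 2

*Upper bound.* We show that the estimator with parameter $\varepsilon\le1/100$ has risk at most $Cn\Delta e^{-(1-24\varepsilon)\Lambda}$. This is immediate if $\Lambda<1$, so assume $\Lambda\ge1$. Pairs in different components are never misclassified.

A component of size $p$ receives $k\sim\mathrm{Bin}(m,p/n)$ traces. Given $k$, they are independent and have uniform sources in the component. For $0\le y\le1$,
$$
\mathbb Ee^{-yk}\le\exp\{-y(1-y/2)\,mp/n\}. \tag{4}
$$
The conditional bounds below hold trivially when $k=0$. In the first two cases we use Theorem 1(a) with $J=1$, and we take $d_1$ to be its threshold $d_0$.

**Case** $p>K\Delta$. Put $y=p/\Delta$. By (4), the expected number of errors in the component is at most
$$
p\Delta\,y(2+y)^Ce^{-c_1y\Lambda/2}.
$$
This is at most $p\Delta e^{-\Lambda}$ when $K$ is a large absolute constant.

**Case** $p<\Delta/K$. A component of size two is missed with probability at most $e^{-2m/n}\le e^{-\Lambda}$. For $p\ge3$ and large $\Delta$, we have $d/d_1\le p\le d\le\Delta/K$. Hence
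$$
pI(d)\ge\frac{\log d}{4d_1d}\ge\frac{K}{2d_1}\Delta I(\Delta).
$$
If $K\ge4d_1/c_1$, then (4) shows that each pair is misclassified with probability at most $Ce^{-\Lambda}$.

**Case** $\Delta/K\le p\le K\Delta$. For the pilot, use the step size of Theorem 1(a) with $J=\lceil1/(c_1\varepsilon)\rceil$. If a column of $\widehat A$ has more than $\rho$ errors, it contains at least $(\rho/J)^J$ sets of $J$ errors. There are at most $(ep/J)^J$ possible sets. By Markov's inequality, this event has conditional probability at most
$$
(ep/\rho)^J(2+K)^Ce^{-kI(d)}\le Ce^{-kI(d)}.
$$
Outside this event for columns $u$ and $v$, Assumption 2 holds. The fine test uses at least $(1-\varepsilon)k-1$ fresh traces. By Theorem 1(b), the pair is misclassified with probability at most $Ce^{-(1-23\varepsilon)kI(d)}$, given $k$. Since $pI(d)\ge dI(d)\ge\Delta I(\Delta)$, inequality (4) bounds the unconditional probability by $Ce^{-(1-24\varepsilon)\Lambda}$.

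The last two cases contain at most $Kn\Delta$ pairs. Summing over components proves the upper bound.

*Lower bound.* Fix a large integer $q$, and let $d$ be the largest multiple of $q$ not exceeding $\Delta$. Form $\lfloor n/d\rfloor$ disjoint blocks of $d$ vertices, and split each block into $q$ equal groups. Join all pairs that lie in the same block and in different groups. Call a pair *free* if it lies within a group.

Let $\mathcal F\subset\mathcal G(n,\Delta)$ consist of the graphs obtained by adding any set of free pairs, and give $\mathcal F$ the uniform prior. The free pairs that lie in the $j$th group of some block form *class* $j$. Each class has size
$$
n_q=\lfloor n/d\rfloor\binom{d/q}2,
$$
which is of order $n\Delta$ for fixed $q$.

For $G\in\mathcal F$ and a free pair $e=\{u,v\}$, define the *blurred* cascade by replacing the rate of each endpoint $b$ by
$$
\lambda_b^e(t)=r_b(t)+\tfrac12\mathbf 1\{t_a<t\}\mathbf 1\{r_b(t)\ge1\}.
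$$
Here $r_b$ counts the infected neighbors of $b$ other than $a$. All other rates are unchanged. Let $\mathbb Q_e$ be the law of $m$ blurred traces. It does not depend on whether $e\in E(G)$. Since $\lambda_b^e>0$ implies $\lambda_b>0$, it has a density $\mathcal L_e$ with respect to $\mathbb P_G$. This density is the product over traces of
$$
\prod_{b\in e:\ 0<t_b<\infty}\frac{\lambda_b^e(t_b)}{\lambda_b(t_b)}\exp\Big\{-\int_0^{t_b}(\lambda_b^e-\lambda_b)\,dt\Big\}. \tag{5}
$$

Condition on all pairs except $e$, and let $\mathbb P^0,\mathbb P^1$ be the two possible laws. By Lemma 6(a), there are a constant $y$ and an event of $\mathbb Q_e$-probability at least $1/2$ on which both densities $d\mathbb Q_e/d\mathbb P^i$ are at most $e^{(1+\varepsilon)\Lambda+y}$. Every test therefore satisfies
$$
\mathbb P^0(\text{error})+\mathbb P^1(\text{error})\ge\tfrac12e^{-(1+\varepsilon)\Lambda-y}.
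$$
Summing over the $qn_q$ free pairs gives the required bound on the Bayes risk. $\square$

### Proof of Theorem 3

For (a), apply Theorem 2 with $\varepsilon/3$. Since $\Lambda\ge(1+\varepsilon)\log(n\Delta)$, the expected number of errors is at most $C(n\Delta)^{-\varepsilon/3}$.

For (b), use the family $\mathcal F$ with a large fixed $q$. Let $U_j$ be the average of $\mathcal L_e$ over class $j$. We claim that $U_j\to1$ in $\mathbb P_G$-probability, uniformly over $G\in\mathcal F$.

Put $\bar{\mathcal L}_e=\mathcal L_e\mathbf 1\{\mathcal L_e\le n_q^{1-\varepsilon^2/2}\}$, and let $\bar U_j$ be the corresponding average. We have $(1+\varepsilon)\Lambda\le(1-\varepsilon^2)\log(n\Delta)$. Lemma 6(a) therefore gives $\mathbb E_G\bar U_j=1-o(1)$ and $\mathbb E_G|U_j-\bar U_j|=o(1)$.

The second moment of $\bar U_j$ has three kinds of terms.

- If $e$ and $e'$ are disjoint, (5) shows that $\mathcal L_e\mathcal L_{e'}$ is the density obtained by blurring both pairs. Its mean is one.
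- If $e$ and $e'$ share one vertex, Lemma 6(b) gives $\mathbb E_G\mathcal L_e\mathcal L_{e'}\le n_q^{o(1)}$. Each $e$ has at most $2d=O(n_q^{1/2})$ such partners.
- On the diagonal, $\mathbb E_G\bar{\mathcal L}_e^2\le n_q^{1-\varepsilon^2/2}$.

Thus $\mathbb E_G\bar U_j^2\le1+n_q^{-1/2+o(1)}+n_q^{-\varepsilon^2/2}$, and the claim follows.

Now choose one pair from each class, uniformly and independently, and blur these $q$ pairs in all $m$ traces. The chosen pairs are disjoint, so the resulting mixture has density $\prod_jU_j$ with respect to $\mathbb P_G$. Its total variation distance from $\mathbb P_G$ is $\mathbb E_G(1-\prod_jU_j)_+=o(1)$.

In the blurred experiment, condition on the chosen pairs, the rest of the graph and the traces. The $q$ chosen edge indicators are still independent fair coins, so every estimator succeeds with probability at most $2^{-q}$. Its average success probability in the original experiment is therefore at most $2^{-q}+o(1)$. Since $q$ can be arbitrarily large, (b) follows. $\square$

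## Appendix B: Auxiliary Results

We use a standard moment bound, known as Khas'minskii's lemma. Let $V=\int_0^\infty\varphi\,dt$, where $\varphi\ge0$ is adapted. Suppose that, for every $t$, the conditional mean of $\int_t^\infty\varphi\,ds$ given the past is at most $c$. Then
$$
\mathbb EV^i\le i!\,c^{i-1}\,\mathbb EV,\qquad i\ge1. \tag{6}
$$
This follows by writing $V^i$ as $i!$ times an integral over ordered times and conditioning successively.

The *blocked cascade* is the cascade in which $u$ and $v$ can be infected but never transmit. A tilde marks a quantity computed from it. Traces with source $u$ or $v$ contribute zero to all the statistics. Expectations involving the blocked cascade are therefore taken over the event that the source lies in $V'$. Define
$$
S_a(t)=\exp\Big(-\int_0^t\tilde r_a\,ds\Big),\qquad S=S_uS_v,\qquad H_a(t)=\{t-h\le\tilde t_a<t\le\tilde t_b\}.
$$

**Lemma 1.** *For a source in $V'$, the two cascades can be coupled so that the following hold.*

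*(a) They agree up to and including time $\tau$, and $t_z\le\tilde t_z$ for all $z$.*

*(b) Given the path $\tilde x$, the times $\tilde t_u$ and $\tilde t_v$ are independent, with survival functions $S_u$ and $S_v$. In particular, $\mathcal M[\varphi]=\mathbb E\int_0^\infty S\tilde\omega\tilde\varphi\,dt$ for every nonnegative function $\varphi$ of $x(t)$.*

*(c) Let $\widetilde{\mathbb E}$ denote expectation given the whole blocked cascade. On $H_a(t)$, every vertex $z$ satisfies $\widetilde{\mathbb E}\,\mathbf 1\{t_z<t\wedge\tilde t_z\}\le(e^\gamma-1)/d$.*

*Proof.* Give each ordered pair of adjacent vertices two independent unit-rate Poisson processes, $\Pi_{yz}$ and $\Pi'_{yz}$. The blocked cascade transmits at the points of $\Pi$. The ordinary cascade uses $\Pi_{yz}$ at time $t$ if $y\in V'$ and $\tilde t_y<t$, and uses $\Pi'_{yz}$ otherwise.

This choice is predictable, so the spliced processes have intensity one and no common jumps. By Watanabe's characterization (Brémaud, 1981, Chapter II), they are independent Poisson processes. The ordinary cascade thus has the correct law. Part (a) follows by induction over the transmissions. Part (b) holds because $\tilde x$ does not depend on the clocks directed into $u$ and $v$.

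For (c), suppose that $t_z<t\wedge\tilde t_z$. Then $z$ was infected through a point of $\Pi'$, by a vertex $y$ that either equals $a$ or also satisfies $t_y<t\wedge\tilde t_y$. Tracing backwards gives a path from $a$ to $z$ that carries increasing points of $\Pi'$ in $(t-h,t)$. Since $\Pi'$ is independent of the blocked cascade, the conditional mean number of such chains is at most
$$
\sum_{j\ge1}(A^j)_{az}\frac{h^j}{j!}\le\sum_{j\ge1}\frac{d^{j-1}h^j}{j!}=\frac{e^\gamma-1}d. \qquad\square
$$

**Lemma 2.** *The score satisfies the following bounds.*

*(a) $|W|\le C/\kappa$.*

*(b) $|\mathbb EW-(\theta-\frac12)\mu|\le\beta\mu+C\mathcal R/d$.*

*(c) $\mathbb EW^2\le\mu+C\mathcal R/d$.*

*(d) For $J$ distinct pairs with a common vertex and any signs $\varsigma_j$,*
$$
\mathbb E\Big(\sum_j\varsigma_jW^{(j)}\Big)^2\le\sum_j\big(2\mu_j+CJ\mathcal R_j/d\big).
$$

*Proof.* We begin with estimates common to all parts. Let
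$$
\Upsilon=\frac{r+f}d+\frac{1+\zeta}{\kappa+f}.
$$
We have $\int\omega f^2\,dt\le\int fe^{-F}dt\le1$ and $r\le f+\zeta$. By (1),
$$
\mathcal M[(r+f)^2]\le8+8L,\qquad \mathcal M\Big[\frac{r(1+\zeta)}{\kappa+f}\Big]\le\frac B\kappa+8L .
$$
Hence $\mathcal M[r\Upsilon]\le C\mathcal R$. By Lemma 1(b),
$$
\mathbb P(H_a(t)\mid\tilde x)=S(t)\Big\{\exp\Big(\int_{t-h}^t\tilde r_a\,ds\Big)-1\Big\},
$$
and the integral in the exponent is at most $h\tilde r_a(t)\le\gamma$. It follows that
$$
\sum_{(a,b)}\mathbb E\int\mathbf 1_{H_a}\tilde\omega_b\,dt=\mu+O(\mathcal R/d),\qquad
\sum_{(a,b)}\mathbb E\int\mathbf 1_{H_a}\tilde\omega_b\widetilde\Upsilon\,dt=O(\mathcal R/d). \tag{7}
$$
On $H_a(t)$ we have $\tau=t_a=\tilde t_a$. At time $t$ this gives
$$
Z_a=\tilde Z_a,\qquad |Z_a|\le C,\qquad |Z_a-1|\le h\tilde f\le C\widetilde\Upsilon,\qquad \omega_b\le\tilde\omega_b. \tag{8}
$$
Still on $H_a(t)$, Lemma 1(c) and the Lipschitz property of $\psi$ give
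$$
\widetilde{\mathbb E}|\zeta_b-\tilde\zeta_b|\le\beta,\qquad \widetilde{\mathbb E}\zeta\le\tilde\zeta+C,\qquad \widetilde{\mathbb E}r\le\tilde r+C,\qquad \widetilde{\mathbb E}f\le\tilde f+C. \tag{9}
$$
They also give $\widetilde{\mathbb E}(1-Y_b)+\widetilde{\mathbb E}(F-\tilde F)\le C/d$. Since $\kappa+\tilde f\le7d$,
$$
\widetilde{\mathbb E}\Big(1-\frac{\omega_bY_b}{\tilde\omega_b}\Big)\le\widetilde{\mathbb E}\Big(1-Y_b+F-\tilde F+\frac{\nu_b-\tilde\nu_b}{\tilde\nu_b}\Big)\le\frac C{\kappa+\tilde f}. \tag{10}
$$

*Part (b).* Replacing $dN_b$ by its compensator gives
$$
\mathbb EW=\sum_{(a,b)}\mathbb E\int Z_a\omega_bY_b\big\{(\theta-\tfrac12)\mathbf 1\{t_a<t\}-\zeta_b\big\}dt .
$$
Compare the integrand with its blocked version. They agree if $t\le\tau$, and both vanish if $\tilde t_b<t$ or $\tilde t_a<t-h$. On the remaining event $H_a(t)$, they differ by at most
$$
|Z_a|\big\{\tilde\omega_b|\zeta_b-\tilde\zeta_b|+(\tilde\omega_b-\omega_bY_b)(1+\tilde\zeta)\big\}.
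$$
By (7)–(10), passing to the blocked version changes the total by at most $\beta\mu+C\mathcal R/d$.

In the blocked version, (7) and (8) show that the first term contributes $(\theta-\frac12)\mu+O(\mathcal R/d)$. For the second term, $\tilde Z_a$ and $\tilde Y_b$ are independent given $\tilde x$, and
$$
\mathbb E(\tilde Z_a(t)\mid\tilde x)=-\int_{t-h}^tS_a(s)\tilde\zeta_a(s)\,ds .
$$
Since $S_a(s)\le e^\gamma S_a(t)$, its contribution is at most, in absolute value,
$$
C\,\mathbb E\int_0^\infty\int_{t-h}^tS(t)\tilde\omega(t)\{\tilde\zeta(s)^2+\tilde\zeta(t)^2\}\,ds\,dt\le CL/d .
$$
The last step uses (1) and the fact that $S\tilde\omega$ is nonincreasing.

*Parts (a) and (c).* Separate the term due to a coincidence of the two infections,
$$
\Omega=\sum_{(a,b)}\mathbf 1\{t_a<t_b\le t_a+h\}Z_a(t_b)\omega_b(t_b).
$$
For $t\le\tau$ we have $|Z_a|\omega_b\le he^{-F}/\alpha$. The part of $W$ coming from $[0,\tau]$ is therefore $O(1/d)$. After $\tau$, the Lebesgue integrand is bounded and vanishes beyond $\tau+h$. Thus $|W-\Omega|\le C/d$. Since $|\Omega|\le C/\kappa$, part (a) follows.

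Next, $\omega_b(r_b+1)\le1+C\zeta/(\kappa+\tilde f)$. By (7)–(9),
$$
\mathbb E\Omega^2\le\sum_{(a,b)}\mathbb E\int\mathbf 1_{H_a}Z_a^2\omega_b^2(r_b+1)\,dt\le\mu+C\mathcal R/d. \tag{11}
$$
Similarly, $\widetilde{\mathbb E}(r_b+1)\le\tilde r+C\le Cd\widetilde\Upsilon$ on $H_a(t)$, which gives $\mathbb E|\Omega|\le C\mathcal R$. Part (c) follows from $W^2\le\Omega^2+C|\Omega|/d+C/d^2$.

*Part (d).* Let $\Omega^\circ$ equal $\Omega$ if $\zeta\le\kappa+f$ at time $t_u\vee t_v$, and zero otherwise. When this condition fails, $r_b+1\le2\zeta$. The calculation in (11) then gives $\mathbb E(\Omega-\Omega^\circ)^2\le C\mathcal R/d$, and so
$$
\mathbb E(W-\Omega^\circ)^2\le C\mathcal R/d. \tag{12}
$$
When the condition holds, $1+r\le2(\kappa+f)$. Hence, for a source in $V'$,
$$
|\Omega^\circ|\le\frac{C\,\mathbf 1\{|t_u-t_v|\le h\}}{\max\{\lambda_u(t_u),\lambda_v(t_v)\}}.
$$

Take two pairs with a common vertex. The product of their variables $\Omega^\circ$ vanishes unless the three vertices are infected within a period of length $2h$ and none of them is the source. If $y$ and $z$ are the last two to be infected, the product is at most $C/\{\lambda_y(t_y)\lambda_z(t_z)\}$ in absolute value.

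For a stopping time $\sigma$, compensation shows that $\mathbf 1\{\sigma<t_z\le\sigma+2h\}/\lambda_z(t_z)$ has conditional mean at most $2h$ given the past at $\sigma$. Apply this twice to each of the six orders of infection. Every cross moment is then at most $C/d^2$ in absolute value. Together with (11), (12) and $\mathcal R_j\ge1/d$, this proves (d). $\square$

**Lemma 3.** *Let $\Gamma=\sum_ag_a^\top(w_a-w_a^*)-\eta\sum_{a,z}w_{az}g_{az}^2$. For every sequence of traces,*
$$
\sum_i\Gamma_i\le(6d/\eta)\log(2+p/d).
$$
*Moreover, $|\Gamma|\le Cd/\kappa$, $\mathbb E\Gamma\ge L-4\eta D$ and $\mathbb E\Gamma^2\le CdD/\kappa$.*

*Proof.* Each $g_{az}$ is a difference of two numbers in $[0,1/\kappa]$. Use $e^{-y}\le1-y+y^2$ for $|y|\le1$. The multiplicative update then changes $\sum_a\mathrm{KL}(w_a^*\|w_a)$ by
$$
\sum_{a,z}\big\{\eta g_{az}w^*_{az}+w_{az}(e^{-\eta g_{az}}-1)\big\}\le-\eta\Gamma .
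$$
Since $w_a^*\in\mathcal C_a$, projection does not increase the divergence, by the Pythagorean inequality for Bregman projections. Each initial divergence is at most $d\log(1+p/d)+d\le3d\log(2+p/d)$. Telescoping proves the pathwise bound.

Write $Q=\sum_{a,z}w_{az}g_{az}^2$. By Cauchy–Schwarz and $\int f_ae^{-F}dt\le1$,
$$
\Big(\int_0^\tau\omega x_zf_a\,dt\Big)^2\le\int_0^\tau\omega^2e^Fx_zf_a\,dt .
$$
Since $w_a^\top x\le\kappa+f$, we obtain
$$
Q\le\omega(\tau)+\int_0^\tau\omega f\,dt\le2/\kappa,\qquad \mathbb EQ\le B+\mathcal M[r+\zeta]\le4D .
$$
The linear part of $\Gamma$ is at most $4d/\kappa$ in absolute value. It equals
$$
\int_0^\tau\omega\ell\,dt-\sum_a\int_{(0,\tau]}\omega\delta_a\,(dN_a-r_a\,dt),
$$
so its mean is $L$. This proves the bounds on $|\Gamma|$ and $\mathbb E\Gamma$.

Because $\delta_a^2\le2\zeta_a^2+1$, the martingale term has second moment $\mathcal M[\omega\sum_a\delta_a^2r_a]\le CdD/\kappa$. For the first term, use $\ell\le2d(r+f)$. The conditional mean of $\int_{t\wedge\tau}^\tau\omega\ell\,ds$ is then at most $4d/\kappa$, and (6) bounds the second moment by $8dL/\kappa$. Finally, $\mathbb EQ^2\le8D/\kappa$. $\square$

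The next lemma shows that a cascade from one source cannot fill a neighborhood abruptly. For a level $\bar r\ge\kappa^2$, define
$$
\sigma=\inf\{t:\tilde r(t)\ge\kappa^2\},\qquad \bar\sigma=\inf\{t:\tilde r(t)>\bar r\}.
$$

**Lemma 4.** *Fix any source in $V'$, and let $\mathcal E=\{\bar\sigma<\infty,\ \bar\sigma\le\sigma+T\}$.*

*(a) If $\bar r=d^{3/4}$ and $T=e^{-64}\log d/(4d)$, then $\mathbb P(\mathcal E)\le1/4+o(1)$.*

*(b) If $p\le Kd$, $\bar r=d^{1-\varepsilon/2}$ and $T=(1-\varepsilon)\log d/d$, then $\mathbb P(\mathcal E)=o(1)$.*

*Proof.* Let $P$ be the adjacency matrix of the graph induced on $V'$, divided by $d$. Put $w^*=w_u^*+w_v^*$ and
$$
\Psi_j(t)=(P^jw^*)^\top\tilde x(t+),\qquad j\ge0 .
$$
Then $\Psi_0(t)=\tilde r(t+)$. The row and column sums of $P$ are at most one. Hence $\Psi_j$ is nondecreasing and at most $2d$, and its initial value and its jumps are at most 2. In state $x$, its drift is $d\sum_z(P^jw^*)_z(1-x_z)(Px)_z$. Therefore
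$$
d(\Psi_{j+1}-\Psi_j)\le\text{drift of }\Psi_j\le d\,\Psi_{j+1}. \tag{13}
$$

For $M\ge2$ and an integer $j_0$, define
$$
\sigma_j=\inf\{t:\Psi_j(t)\ge\kappa^2M^j\},\qquad \sigma_*=\min_{0\le j\le j_0}\sigma_j .
$$
Thus $\sigma_0=\sigma$, and $\Psi_j\le2\kappa^2M^j$ up to and including time $\sigma_j$. On the possibly empty interval $[\sigma_j,\sigma_{j-1})$, the drift of $\Psi_{j-1}$ is at least $d\kappa^2M^{j-1}(M-1)$. Optional stopping bounds the mean length of this interval by $4/(dM)$. For $1\le j\le j_0$, these intervals cover $[\sigma_*,\sigma)$, so
$$
\mathbb E\big[(\sigma-\sigma_*)\mathbf 1\{\sigma_*<\infty\}\big]\le\frac{4j_0}{dM}. \tag{14}
$$
On $\{\sigma_*<\infty\}$, let $x_*=\tilde x(\sigma_*+)$. Iterating the upper bound in (13) gives
$$
\mathbb E\big[\Psi_0(\sigma_*+s/d)\mid\text{past at }\sigma_*\big]\le\sum_{j\ge0}\frac{s^j}{j!}\Psi_j(\sigma_*)=w^{*\top}e^{sP}x_*. \tag{15}
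$$

For (a), take $M=e^{64}$ and $j_0=\lfloor(\log d)/64\rfloor$. For $j>j_0$ we have $\Psi_j\le2d\le2M^j$. Thus $\Psi_j(\sigma_*)\le2\kappa^2M^j$ for every $j$. With $s=2dT$, the right side of (15) is at most $2\kappa^2\sqrt d=o(\bar r)$. By (14), $\sigma-\sigma_*$ exceeds $T$ with probability at most $1/4$. Markov's inequality completes the proof of (a).

For (b), take $M=2$, $j_0=\lceil\log d/\sqrt{\log\log d}\,\rceil$ and $s=(1-3\varepsilon/4)\log d$. By (14), the event that $\sigma_*<\infty$ and $\sigma+T>\sigma_*+s/d$ has probability $o(1)$. Also, $\Psi_j(\sigma_*)\le d^{o(1)}$ for $j\le j_0$. We show that these few terms control all of (15).

List the eigenvalues $y_1,y_2,\dots$ of $P$ by decreasing absolute value, appending zeros if necessary. They lie in $[-1,1]$ and satisfy $\sum_iy_i^2\le p/d\le K$, so $|y_i|\le\sqrt{K/i}$. Let $\Phi$ be the polynomial of degree less than $j_0$ that interpolates $e^{sy}$ at $y_1,\dots,y_{j_0}$, counted with multiplicity. Its Newton form is
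$$
\Phi(y)=\sum_{j<j_0}\phi_j\prod_{i\le j}(y-y_i),\qquad 0\le\phi_j\le e^ss^j/j! .
$$
The absolute values of its monomial coefficients therefore sum to at most
$$
e^s\sum_{j\le j_0}\frac{(2\log d)^j}{j!}\le e^s\Big(\frac{2e\log d}{j_0}\Big)^{j_0}=e^sd^{o(1)} .
$$
Consequently $|w^{*\top}\Phi(P)x_*|\le e^sd^{o(1)}$.

At each remaining eigenvalue, the interpolation error is at most
$$
\frac{e^ss^{j_0}}{j_0!}\prod_{i\le j_0}2\sqrt{K/i}\le\frac{d^2(4K)^{j_0/2}}{\sqrt{j_0!}}\le d^{-2},
$$
because $j_0\log j_0/\log d\to\infty$. Since $P$ is symmetric and $\|w^*\|_2\|x_*\|_2\le2Kd$, the right side of (15) is at most $d^{1-3\varepsilon/4+o(1)}=o(\bar r)$. Markov's inequality proves (b). $\square$

**Lemma 5.** *(a) If $\gamma\ge\gamma_0$, then*
$$
D\ge\frac{2\gamma_0\log d}d\qquad\text{and}\qquad\mu+\frac Ld\ge\frac{\gamma_0D}{2d}.
$$
*(b) For the fine test with $d\le p\le Kd$, we have $\mu+CL/d\ge8(1-6\varepsilon)I(d)$.*

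*Proof.* All processes in this proof refer to the blocked cascade, and we omit the tildes. Let $\bar S=Se^{-F}$, and take $\bar r$ from either part of Lemma 4. Before time $\bar\sigma$, (1) gives
$$
(\kappa+f)(r+f)\le(2\bar r+\zeta)(2r+\zeta)\le20\bar r(r+\ell).
$$
Since $-\bar S'=S\omega(\kappa+f)(r+f)$, it follows that
$$
\mathbb E\big[\mathbf 1\{\text{source}\in V'\}\{1-\bar S(\bar\sigma)\}\big]\le20\bar rD. \tag{16}
$$
If $D\le\kappa^2/d$, the right side is $o(1)$. The graph is connected, so the blocked cascade eventually reaches a neighbor of the pair, and $\bar S(\infty)=0$. Hence $\bar S(\bar\sigma)>0$ implies $\bar\sigma<\infty$.

*Part (a).* For the first inequality we may assume $D\le\kappa^2/d$. The source lies in $V'$ with probability at least $1/3$. By (16) and Lemma 4(a), with probability at least $1/5$ it lies in $V'$, $\sigma+T<\bar\sigma<\infty$ and $\bar S(\bar\sigma)\ge1/2$. When $r\ge\kappa$, we have $\kappa+f\le2r+\zeta\le4(r+\ell)$. Therefore
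$$
4D\ge\mathbb E\int\bar S\,\mathbf 1\{r\ge\kappa\}\,dt\ge T/10,
$$
which gives $D\ge2\gamma_0\log d/d$.

For the second inequality, note that every bounded nondecreasing function $\varphi$ on $\mathbb R$ satisfies
$$
\int_{\mathbb R}\{\varphi(t)-\varphi(t-s)\}\,dt=s\{\varphi(\infty)-\varphi(-\infty)\}. \tag{17}
$$
Take $\varphi=\log(\kappa+f)$, whose total increase is at most $\log(1+6d/\kappa)\le\log d$. We have $\omega(t)\{f(t)-f(t-s)\}\le\varphi(t)-\varphi(t-s)$. Since $S\omega$ is nonincreasing,
$$
\mathbb E\int S(t)\omega(t)r(t-s)\,dt\ge B-s\log d-2\mathcal M[\zeta]\ge D-s\log d-9L .
$$
For $s\le\gamma_0/d$, this is at least $D/2-9L$. Integrating over these $s$ and using $\omega_b\ge\omega$ completes (a).

*Part (b).* If $D>\kappa^2/d$, the claim follows from (a). Otherwise apply (16) and Lemma 4(b). With probability $1-o(1)$, the source lies in $V'$, $\sigma$ is finite, and $\bar S\ge1-\varepsilon$ on $[\sigma,\sigma+T]$. By Lemma 1(b),
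$$
\mu=\mathbb E\int_0^h\int_0^\infty\bar S(t)\sum_{(a,b)}\frac{r_a(t-s)}{\nu_b(t)}\,dt\,ds .
$$
The integrand is nonnegative, so we may restrict to the event above and to $t\in(\sigma,\sigma+T]$. For such $t$ we have $\kappa\le r(t)/\kappa\le\{f(t)+\zeta(t)\}/\kappa$. Also,
$$
\nu_a(t-s)-r_a(t-s)\le\kappa+|\zeta_a(t-s)|+\alpha f_b(t).
$$
Since $\nu_b\ge\max\{f_b,\alpha(\kappa+f)\}$, these inequalities give
$$
\sum_{(a,b)}\frac{r_a(t-s)}{\nu_b(t)}\ge\sum_{(a,b)}\frac{\nu_a(t-s)}{\nu_b(t)}-2\alpha-\frac2{\alpha\kappa}-\frac{2\zeta(t)+\zeta(t-s)}{\alpha\{\kappa+f(t)\}}.
$$
After integration against $\bar S$ and taking expectations, the last three terms cost at most $(2\varepsilon+o(1))\log d/d^2+CL/d$.

For the main term, let $\varphi=\frac12\log(\nu_u\nu_v)$. It is nondecreasing, with total increase at most $\log d$. The arithmetic–geometric mean inequality, Jensen's inequality and (17) give
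$$
\int_\sigma^{\sigma+T}\sum_{(a,b)}\frac{\nu_a(t-s)}{\nu_b(t)}\,dt\ge2\int_\sigma^{\sigma+T}e^{\varphi(t-s)-\varphi(t)}dt\ge2Te^{-s(\log d)/T}.
$$
Integrate over $s\in[0,h]$, and use $e^{-\gamma}=\varepsilon$ and $\bar S\ge1-\varepsilon$. The main term contributes at least $\{2(1-\varepsilon)^4-o(1)\}\log d/d^2$. Hence $\mu+CL/d\ge(2-12\varepsilon)\log d/d^2$ for large $d$, as claimed. $\square$

The last lemma concerns the family $\mathcal F$ and the blurred laws from the proof of Theorem 2.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$ and a sufficiently large $q$. There is $C=C(\varepsilon,q)$ such that the following hold for all large $\Delta$, all $n>\Delta$, all $m$ and all $G\in\mathcal F$.*

*(a) For every free pair $e$ and every $y>0$, $\ \mathbb Q_e\{\log\mathcal L_e>(1+\varepsilon)\Lambda+y\}\le C/y$.*

*(b) If the free pairs $e,e'$ share exactly one vertex, then $\mathbb E_G\mathcal L_e\mathcal L_{e'}\le\exp(C\Lambda/\log\Delta)$.*

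*Proof.* A trace contributes only if its source lies in the block containing $e$. This has probability $d/n$, and we first condition on it. We consider two infection processes on the block. The first has rates $\lambda^e_z$. The second has rates $\lambda'_z=\lambda^e_z\lambda^{e'}_z/\lambda_z$, with $0/0=0$.

Suppose that $j$ vertices are infected. In the first process, the rate of a susceptible vertex is at most $j$, and at least the number of infected vertices outside its group. In the second process, these bounds hold with factors $3$ and $1/2$, because each nonzero ratio $\lambda_z^e/\lambda_z$ lies in $[3/4,3/2]$.

For $j\le2d/q$, there are at least $jd(1-3/q)$ infected–susceptible pairs in different groups. The mean holding time is therefore at most $c/(jd)$, and a specified vertex is infected next with probability at most $c/d$. Here $c=(1-3/q)^{-1}$ for the first process and $c=12$ for the second. Let $\mathcal I_j$ be the set of the first $j$ infected vertices. A union bound over positions gives, for every set $U$ and $j\le2d/q$,
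$$
\mathbb P(U\subset\mathcal I_j)\le(cj/d)^{|U|}. \tag{18}
$$

Let $O$ be the group containing $e$, and let $U\subset O$ have one or two elements. If $j\ge4\sqrt q$ and $|\mathcal I_j\cap O|>j/\sqrt q$, then $\mathcal I_j$ contains at least $i=\lceil j/(2\sqrt q)\rceil$ vertices of $O\setminus U$. For large $q$,
$$
\binom{d/q}i\Big(\frac{cj}d\Big)^i\le\Big(\frac{2ec}{\sqrt q}\Big)^i\le2^{-i}.
$$
Together with (18), this shows that, for every $j\le2d/q$,
$$
\mathbb P\big(U\subset\mathcal I_j,\ |\mathcal I_j\cap O|>j/\sqrt q\big)\le4(cj/d)^{|U|}2^{-j/(2\sqrt q)}. \tag{19}
$$

Let $\chi(t)$ count the infected vertices outside $O$. For $b\in O$, define
$$
V_{U,b}=\int_0^{t_b}\mathbf 1\{\text{all of }U\text{ is infected}\}\min\{8,1/\chi(t)\}\,dt .
$$
Once more than $2d/q$ vertices are infected, $\chi\ge d/q$ and $b$ has rate at least $d/(2q)$. That period contributes at most $2q^2/d^2$ in mean. By (18) and (19),
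$$
\mathbb EV_{U,b}\le\sum_{j\le2d/q}\frac c{jd}\Big(\frac{cj}d\Big)^{|U|}\Big\{\frac1{j(1-q^{-1/2})}+32\cdot2^{-j/(2\sqrt q)}\Big\}+\frac{2q^2}{d^2}.
$$
Consequently,
$$
\mathbb EV_{U,b}\le\frac{c^2}{1-q^{-1/2}}\frac{\log d}{d^2}+\frac C{d^2}\quad\text{if }|U|=1,\qquad \mathbb EV_{U,b}\le\frac C{d^2}\quad\text{if }|U|=2. \tag{20}
$$
From any state, the mean remaining contribution to $V_{U,b}$ is $O(\log d/d)$. Hence (6) applies with constant $1/2$.

For (a), work under the first process. The logarithm of (5) is a martingale integral plus the time integral of
$$
\sum_{b\in e}Y_b\{\lambda_b^e\log(\lambda_b^e/\lambda_b)-\lambda_b^e+\lambda_b\}.
$$
The summand vanishes unless the other endpoint $a$ is infected. It is at most $1/(8r_b)$ if $r_b\ge1$, and at most 1 if $r_b=0$. Since $r_b\ge\chi$, its integral is at most $V_{\{a\},b}/8$. The predictable variation of the martingale has density $\sum_bY_b\lambda_b^e\log^2(\lambda_b^e/\lambda_b)$, so it is at most $C\sum_{(a,b)}V_{\{a\},b}$.

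Now restore the factor $d/n$ and sum over the $m$ independent traces. Take $q$ large and then $\Delta$ large. By (20) and (6), $\log\mathcal L_e$ has mean at most $(1+\varepsilon/2)\Lambda$ and variance at most $C\Lambda$ under $\mathbb Q_e$. Chebyshev's inequality bounds the probability in (a) by $C\Lambda/(\varepsilon\Lambda/2+y)^2\le C/(\varepsilon y)$.

For (b), write $e=\{u,v\}$ and $e'=\{u',v\}$. By (5), the product of the two densities for one trace equals the density of the second process multiplied by
$$
\exp\int_0^{t_v}\frac{(\lambda_v^e-\lambda_v)(\lambda_v^{e'}-\lambda_v)}{\lambda_v}\,dt .
$$
The integrand vanishes unless both $u$ and $u'$ are infected, and it is at most $1/\max(1,\chi)$. This factor is therefore at most $\exp(V_{\{u,u'\},v})$. By (6) and (20), its mean under the second process is at most $1+C/d^2$. Restoring the factor $d/n$ gives
$$
\mathbb E_G\mathcal L_e\mathcal L_{e'}\le\Big(1+\frac C{nd}\Big)^m\le\exp(C\Lambda/\log\Delta). \qquad\square
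$$
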